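# The Limits of Prioritized Replay: No Efficient Rule Approaches the Best Replay Sequence

Claude

*Autonomous unpublished manuscript*

## Abstract

Prioritized replay methods are often judged by how closely they follow an oracle. On the Blind Cliffwalk, Prioritized Sequence Experience Replay (PSER) comes close. We show that, under standard complexity assumptions, no efficient method can do so in general. Consider tabular policy evaluation in a deterministic environment with $N$ stored transitions and horizon $H=1/(1-\gamma)$. Cycling through the memory in any order reaches accuracy $\varepsilon$ in $\lceil H\ln(1/\varepsilon)\rceil$ passes. We prove that it is Unique-Games-hard to distinguish memories for which $2N$ well-chosen replays suffice from memories that need $NH\ln(1/\varepsilon)/50$. The best ratio to the optimal sequence that a polynomial-time rule can guarantee is therefore $\Theta(H\ln(1/\varepsilon))$, and sweeping attains it. The ratio remains almost linear in $H$ for horizons as long as $N^{c/\ln\ln N}$. The main tool is an unconditional speed limit that holds for every sequence of updates.

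## 1 Introduction

A reinforcement learning agent with a replay memory must decide which stored transition to learn from next (Lin, 1992). Because temporal difference (TD) updates bootstrap, the order matters. A good order carries a reward across a long trajectory in one pass, whereas a poor order moves it one step per pass.

Prioritized experience replay (PER) searches for a good order by favoring transitions with large TD error (Schaul et al., 2016). PSER also passes part of each priority to the preceding transitions (Brittain et al., 2019). Both papers motivate their method by the gap between uniform sampling and an oracle on the Blind Cliffwalk. For that environment, Brittain et al. give a bound for PSER that is linear in the number of states, against an exponential one for PER. This raises a general question. Is there a way of prioritizing sequences that is fast whenever some sequence is fast?

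In this paper we answer the question negatively, and we determine the size of the unavoidable gap up to a constant factor. The lower bound applies to every polynomial-time rule, even one that knows the environment and the true values. Like the Cliffwalk analysis, it concerns a deterministic environment, a pre-filled memory and a table of values. The difference is that the target averages over the next action under a policy instead of maximizing over it. For expected updates in stochastic environments, we determine the gap up to a factor of about two.

## 2 Related Work

### 2.1 Experience replay

Prioritized sweeping (Moore and Atkeson, 1993), episodic backward updates (Lee et al., 2019) and topological experience replay (Hong et al., 2022) all try to update a state soon after its successors. Theoretical work has analyzed particular schemes, such as uniform replay (Szlak and Shamir, 2021) and reverse replay (Agarwal et al., 2021). In experiments, prioritization does not consistently improve on uniform sampling (Panahi et al., 2024). We compare all efficient schemes at once with the best sequence for the given problem.

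### 2.2 Ordering Bellman updates

An acyclic problem is solved by one sweep in reverse topological order, and Dai et al. (2011) extend this idea to strongly connected components. For cyclic problems, Greenberg and Vanderbei (1990) give a probabilistic interpretation of Gauss–Seidel iteration and an ordering heuristic. Wingate and Seppi (2005) study further heuristics.

The closest earlier work is that of Zhou et al. (2024). They score a sweep order by its number of forward edges, and observe that maximizing this score is the NP-hard maximum acyclic subgraph problem. That is a statement about a proxy for convergence speed. It also concerns a single permutation, whereas a replay sequence may revisit some transitions far more often than others. We know of no earlier inapproximability bound for the number of updates itself.

Our speed limit extends the classical energy argument for symmetric relaxation methods (Ostrowski, 1954). Its reversible case is close in spirit to an inequality of Gao (2015) for products of projections. Amplifying a gap by composing an instance with itself is a standard idea, used for supersequence problems by Jiang and Li (1995).

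### 2.3 Maximum acyclic subgraph

An instance of $\mathrm{MAS}(\eta)$ is a loopless directed graph with nonnegative edge weights summing to 1. In the **yes** case, some ordering of the vertices has forward edges of weight at least $1-\eta$. In the **no** case, every ordering has forward weight at most $1/2+\eta$. We use one external result.

**Theorem** (Guruswami et al., 2008, 2011). If the Unique Games Conjecture (UGC) of Khot (2002) holds, then for every $\eta>0$ it is NP-hard to distinguish the two cases of $\mathrm{MAS}(\eta)$.

A recent preprint presents a proof of the UGC (OpenAI, 2026). Our reductions do not depend on it. Granting that result, the UGC can be deleted from the hypotheses below.

## 3 The Best Replay Sequence

A *problem* consists of a finite deterministic environment with rewards in $[0,1]$, a discount $\gamma$ and a policy $\pi$. The memory holds one transition for each of the $N$ state-action pairs, and $Q$ starts at zero. Replaying $(s,a,r,s')$ with step size $\lambda\in[0,\alpha]$ performs the Expected Sarsa update (van Seijen et al., 2009):

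$$
Q(s,a)\leftarrow Q(s,a)+\lambda\Big(r+\gamma\sum_{a'}\pi(a'|s')Q(s',a')-Q(s,a)\Big). \tag{1}
$$

The learning rate $\alpha$ is 1 unless stated otherwise. The *error* vector is $e=(Q^\pi-Q)/H$. Let $T^*$ be the length of the shortest sequence of replays after which every error is at most $\varepsilon$.

A *rule* receives the whole problem and chooses transitions and step sizes, possibly at random. It is *efficient* if its $t$-th choice takes time polynomial in $t$ and the input length. It has *ratio* $C$ if, on every problem, it brings all errors to at most $\varepsilon$ within $CT^*$ replays with probability at least $2/3$.

PER and PSER, with normalized importance weights, are efficient rules. So is the greedy one-step oracle of Schaul et al. (2016), because $Q^\pi$ can be computed by linear algebra.

### 3.1 A motivating example

Write $\Lambda=\ln\varepsilon/\ln\gamma\le H\ln(1/\varepsilon)$. On any problem, $\lceil\Lambda\rceil$ sweeps in an arbitrary order reach accuracy $\varepsilon$.

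Consider a long one-way ring with reward 1 at each step. Replaying it backward gives errors $\gamma,\gamma^2,\gamma^3,\dots$, so $N+\lceil\Lambda\rceil$ replays suffice. A good order saves a factor of about $\Lambda$.

Now let the process move left or right with equal probability, and update each state from the average of its two neighbors. Theorem 4 below shows that every sequence needs at least $N\Lambda/2$ updates. Here a good order saves almost nothing.

These two rings are easy to tell apart. Our main result is that the two kinds of behavior cannot be told apart in general. All proofs are in the Appendix.

**Theorem 1** Fix rationals $\gamma\in[0.9,1)$, $\varepsilon\in(0,0.1]$ and $\alpha\in(0,1]$. Let $\kappa$ be the least positive integer with $(1-\alpha)^\kappa\le\varepsilon/(4H)$. For some $\eta>0$, there is a polynomial-time reduction from $\mathrm{MAS}(\eta)$ to problems with reward 1 and the uniform policy such that:

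- in the yes case, $T^*\le 2\kappa N$;
- in the no case, every sequence of at most $NH\ln(1/\varepsilon)/(50\alpha)$ replays leaves the *mean* error above $\varepsilon$.

Consequently, for $\alpha=1$, no efficient rule has ratio $H\ln(1/\varepsilon)/100$, assuming the UGC and $\mathrm{NP}\ne\mathrm{RP}$. On the other hand, sweeping in any order through the transitions whose initial error exceeds $\varepsilon$ has ratio $\lceil\Lambda\rceil$.

### 3.2 Long horizons

In Theorem 1 the discount is fixed while the memory grows. That would still allow a ratio such as $(\log N)^{10}$, which would be valuable for very long horizons. The next theorem excludes this.

**Theorem 2** Let $\varepsilon=0.1$. For every $\xi\in(0,1/2)$ there are an integer $k\ge2$ and $\eta>0$ with the following property. For every $D\ge1$, an instance $I$ of $\mathrm{MAS}(\eta)$ can be turned, in time $|I|^{O(D)}$, into a problem with $H=2k^D\le N$ such that

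$$
T^*\le NH^{\xi}\ \text{ in the yes case},\qquad T^*>NH^{1-\xi}\ \text{ in the no case}.
$$

Assume the UGC, and assume that for some $\theta>0$ no randomized algorithm solves 3SAT on inputs of length $n$ in time $2^{n^\theta}$. Then, for some $c>0$, no efficient rule has ratio $H^{1-2\xi}$, even on problems with $H\ge N^{c/\ln\ln N}$. In particular, no efficient rule has a ratio polylogarithmic in $N$ and $H$.

### 3.3 Stochastic environments

In a stochastic environment, let a replay of $(s,a)$ use the expected target. This is asynchronous value iteration. Here the constant can be made almost exact.

**Theorem 3** Fix rationals $\gamma,\varepsilon\in(0,1)$, and assume the UGC and $\mathrm{NP}\ne\mathrm{RP}$. With expected updates, ratio $\lceil\Lambda\rceil$ is efficiently achievable, and no constant ratio below $\Lambda/2$ is. The lower bound holds with a single action, so it also applies to targets that maximize over actions.

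## 4 Analysis

In all these settings, an update of item $i$ acts on the errors by

$$
e_i\leftarrow(1-\lambda)e_i+\lambda g\,(Pe)_i, \tag{2}
$$

where $g$ is the discount and $P$ is the transition matrix between items. If $\mu$ is a stationary distribution of $P$, define the *drift*

$$
\operatorname{dr}(P)=\max_{\tau}\sum_{v,u}\mu_vP_{vu}\operatorname{sgn}(\tau_v-\tau_u),
$$

where $\tau$ ranges over real vectors. This is the largest excess of flow in one direction over flow in the other that any ranking of the items achieves. For doubly stochastic $P$ we always take $\mu$ uniform.

Although the drift refers to a single ranking, it limits every sequence, including those with repetitions.

**Theorem 4** Start from $e=\mathbf 1$ and apply (2), with $g\in(0,1)$, to items $i_1,\dots,i_L$ with step sizes at most $\alpha\le1$. Let $\bar e$ be the $\mu$-mean of the final errors, and put

$$
q=\frac{\alpha}{2-\alpha}\sum_{t=1}^L\mu_{i_t}.
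$$

(i) $\bar e\ge 1-2(1-g)q-\sqrt{q\operatorname{dr}(P)}$.

(ii) For all $q_0,\zeta>0$ there is $\omega=\omega(g,q_0,\zeta)>0$ such that $q\le q_0$ and $\operatorname{dr}(P)\le\omega$ imply $\bar e\ge g^{2q_0}-\zeta$.

(iii) If $P$ is reversible with respect to $\mu$, then $\bar e\ge g^{2q}$.

For comparison, uniform sampling from $n$ items gives expected error $(1-\alpha(1-g)/n)^L$. For symmetric $P$ and $g$ near 1, no sequence therefore beats uniform sampling by more than a factor of about $2/(2-\alpha)$.

The proof reads the falling error of each item as the survival function of a random time. These times form a random ranking. The sum of the squared updates is controlled by the drift of that ranking, so small drift forces small updates.

Theorem 3 follows by turning a graph into a doubly stochastic matrix. Theorems 1 and 2 need a further step, because a rule that picks individual transitions can refresh some successors of a state and neglect others. We show that the speed limit survives when each item is replaced by any block that is itself slow to learn. One such replacement gives a deterministic environment, and repeated replacement multiplies the gap.

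## 5 Discussion

The lower bounds are robust in several ways. They do not depend on how the memory is divided into episodes. They persist with a target table that is refreshed only occasionally, because errors only decrease and stale targets are therefore no better than fresh ones. The constant reward is also only a convenience. Since (2) is linear and monotone, the fast sequences work for all rewards in $[0,1]$, and the lower bounds hold at accuracy $\varepsilon/2$ for all rewards in $[1/2,1]$.

These are worst-case results, and they do not conflict with the gains reported for PSER. They show that a general guarantee of near-optimal replay needs assumptions on the environment. It is not enough to assume that a fast order exists.

The results do not cover maximizing targets in deterministic environments, such as the Blind Cliffwalk itself. They also do not cover multi-step targets, step sizes above 1, or function approximation. We leave open whether an efficient rule can achieve ratio $N^{o(1)}$ for all horizons.

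## 6 Conclusion

We determined how closely an efficient replay rule can be guaranteed to follow the best replay sequence in tabular policy evaluation. Under standard complexity assumptions, the optimal ratio is $\Theta(H\ln(1/\varepsilon))$. In this worst-case sense, no prioritization of transitions or sequences improves on sweeping by more than a constant factor.

## References

Agarwal, N., Chaudhuri, S., Jain, P., Nagaraj, D., and Netrapalli, P. Online target Q-learning with reverse experience replay. arXiv:2110.08440, 2021.

Brittain, M., Bertram, J., Yang, X., and Wei, P. Prioritized sequence experience replay. arXiv:1905.12726, 2019.

Dai, P., Mausam, Weld, D. S., and Goldsmith, J. Topological value iteration algorithms. *JAIR*, 2011.

Gao, J. Quantum union bounds for sequential projective measurements. *Physical Review A*, 2015.

Greenberg, A. G. and Vanderbei, R. J. Quicker convergence for iterative numerical solutions to stochastic problems. *Probability in the Engineering and Informational Sciences*, 4:493–521, 1990.

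Guruswami, V., Manokaran, R., and Raghavendra, P. Beating the random ordering is hard: Inapproximability of maximum acyclic subgraph. *FOCS*, 2008.

Guruswami, V., Håstad, J., Manokaran, R., Raghavendra, P., and Charikar, M. Beating the random ordering is hard: Every ordering CSP is approximation resistant. *SIAM Journal on Computing*, 2011.

Hong, Z.-W., Chen, T., Lin, Y.-C., Pajarinen, J., and Agrawal, P. Topological experience replay. *ICLR*, 2022.

Jiang, T. and Li, M. On the approximation of shortest common supersequences and longest common subsequences. *SIAM Journal on Computing*, 1995.

Khot, S. On the power of unique 2-prover 1-round games. *STOC*, 2002.

Lee, S. Y., Choi, S., and Chung, S.-Y. Sample-efficient deep reinforcement learning via episodic backward update. *NeurIPS*, 2019.

Lin, L.-J. Self-improving reactive agents based on reinforcement learning, planning and teaching. *Machine Learning*, 1992.

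Moore, A. W. and Atkeson, C. G. Prioritized sweeping. *Machine Learning*, 1993.

OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, 2026.

Ostrowski, A. M. On the linear iteration procedures for symmetric matrices. *Rendiconti di Matematica e delle sue Applicazioni*, 1954.

Panahi, P. M., Patterson, A., White, M., and White, A. Investigating the interplay of prioritized replay and generalization. arXiv:2407.09702, 2024.

Schaul, T., Quan, J., Antonoglou, I., and Silver, D. Prioritized experience replay. *ICLR*, 2016.

Szlak, L. and Shamir, O. Convergence results for Q-learning with experience replay. arXiv:2112.04213, 2021.

van Seijen, H., van Hasselt, H., Whiteson, S., and Wiering, M. A theoretical and empirical analysis of Expected Sarsa. *ADPRL*, 2009.

Wingate, D. and Seppi, K. D. Prioritization methods for accelerating MDP solvers. *JMLR*, 2005.

Zhou, Y., Gong, S., Yao, F., et al. Fast iterative graph computing with updated neighbor states. arXiv:2407.14544, 2024.

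# Appendix

## 1 Preliminaries

A *system* is a matrix $M=gP$ with $P$ stochastic and $0\le g<1$. We call $g$ its discount. For a sequence $\sigma$ of steps (2), let $E(M,\sigma)$ be the final error vector when the initial one is $\mathbf 1$. The *weight* of $\sigma$ is the sum of its step sizes, and $\sigma$ is *full* if every step size is 1. We say that $\sigma$ *reaches* $\varepsilon$ if $E(M,\sigma)\le\varepsilon\mathbf 1$. The average of the entries of $e$ is $\langle e\rangle$. Inequalities between vectors are entrywise.

We use four elementary facts.

**(F1)** Each step is a linear map with nonnegative coefficients. Hence a run whose steps give at least the value in (2) stays above the exact run, and likewise for "at most" and "below". If $\sigma$ reaches $\varepsilon$, then $j$ repetitions of $\sigma$ reach $\varepsilon^j$.

**(F2)** If $e\ge Me$ and a step turns $e$ into $e'$, then $Me'\le Me\le e'\le e$. The hypothesis holds for $e=\mathbf 1$, and for $e=Q^\pi/H$ because rewards are nonnegative. So errors never increase, and $e\ge Me$ holds throughout.

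**(F3)** Let $\sigma$ be full. Suppose a vector $w$ starts at most $\mathbf 1$, and each step of $\sigma$ at an item $v$ replaces $w_v$ by at most $(Mw)_v+\delta$, where $\delta\ge0$, and leaves the other entries unchanged. Then finally $w\le E(M,\sigma)+\frac{\delta}{1-g}\mathbf 1$. This follows by induction, since $g\frac{\delta}{1-g}+\delta=\frac{\delta}{1-g}$.

**(F4)** If $Me\le e\le\mathbf 1$, then $j$ full sweeps through the fixed set $\{i:e_i>\varepsilon\}$ leave every error at most $\max(\varepsilon,g^j)$. This follows by induction on $j$, using (F2).

## 2 The Speed Limit

**Proof of Theorem 4** We first bound the sum of the squared updates, then apply Cauchy–Schwarz, and finally compare different discounts.

Let $e^t$ be the error after step $t$, and put $f=e^L$ and $x=1-\bar e$. Write $(f,f')=\sum_v\mu_vf_vf'_v$. Let $\Delta_t\ge0$ be the decrease at step $t$, and let $V=\sum_t\mu_{i_t}\Delta_t^2$. By (F2), $\Delta_t\le\alpha(e^{t-1}-gPe^{t-1})_{i_t}$. Therefore

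$$
\frac V\alpha\le\sum_t\mu_{i_t}\Delta_te^{t-1}_{i_t}-gC,\qquad C=\sum_t\mu_{i_t}\Delta_t(Pe^{t-1})_{i_t}. \tag{3}
$$

Telescoping the squared error of each item gives

$$
\sum_t\mu_{i_t}\Delta_te^{t-1}_{i_t}=\tfrac12\big(1-(f,f)\big)+\tfrac12V. \tag{4}
$$

To bound $C$, take independent random times $\tau_v\in\{1,\dots,L+1\}$ with $\Pr(\tau_v\ge t)=e_v^{t-1}$. Thus $\Pr(\tau_v=t)=\Delta_t$ when $i_t=v$, and $\Pr(\tau_v=L+1)=f_v$. Let $\tau'$ be an independent copy of $\tau$. Then

$$
C=\sum_{v,u}\mu_vP_{vu}\Pr(\tau_v\le\tau'_u,\ \tau_v\le L).
$$

Counting only half of the ties at times up to $L$, we obtain

$$
\begin{aligned}
\Pr(\tau_v\le\tau'_u,\ \tau_v\le L)
&\ge\Pr(\tau_v<\tau'_u)+\tfrac12\Pr(\tau_v=\tau'_u)-\tfrac12f_vf_u\\
&=\tfrac12\big(1-\mathbb E\operatorname{sgn}(\tau_v-\tau'_u)-f_vf_u\big).
\end{aligned}
$$

We have $\mathbb E\operatorname{sgn}(\tau_v-\tau'_u)=\mathbb E\operatorname{sgn}(\tau_v-\tau_u)$. For $u\ne v$ this follows from independence, and for $u=v$ both sides vanish. Stationarity gives $(f,Pf)\le(f,f)$. Hence

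$$
2C\ge1-\operatorname{dr}(P)-(f,f). \tag{5}
$$

Since $(f,f)\ge(1-x)^2\ge1-2x$, equations (3)–(5) yield

$$
\frac{2-\alpha}{\alpha}V\le(1-g)\big(1-(f,f)\big)+g\operatorname{dr}(P)\le2(1-g)x+\operatorname{dr}(P).
$$

Now $x=\sum_t\mu_{i_t}\Delta_t$, so Cauchy–Schwarz gives $x^2\le q\,\big(2(1-g)x+\operatorname{dr}(P)\big)$. This implies (i).

For (ii), fix the sequence and regard $\bar e$ as a function of the discount. By induction on (2), it is a polynomial with nonnegative coefficients that equals 1 at $g=1$. So $\bar e=\mathbb E\,g^K$ for a random integer $K\ge0$ whose law does not depend on $g$.

Take $h\in(g,1)$ and $p=\ln g/\ln h>1$. By Jensen's inequality and (i) at discount $h$,

$$
\bar e=\mathbb E\,(h^K)^p\ge(\mathbb E\,h^K)^p\ge\Big(1-2(1-h)q_0-\sqrt{q_0\omega}\Big)_+^{\,p}.
$$

For $\omega=0$, the right side tends to $g^{2q_0}$ as $h\to1$. Choose $h$ to come within $\zeta/2$ of this limit, and then choose $\omega>0$ by continuity.

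A reversible chain has drift 0, so (iii) follows from (ii) by letting $\zeta\to0$. $\blacksquare$

## 3 From Graphs to Markov Chains

Call a doubly stochastic $m\times m$ matrix $P$ *$\omega$-ordered* if its items can be numbered so that $\sum_{v}\sum_{u\ge v}P_{vu}\le\omega m$.

**Lemma 1** Fix a rational $\omega\in(0,1/2)$ and let $\eta=\omega/9$. An instance of $\mathrm{MAS}(\eta)$ can be turned in polynomial time into a doubly stochastic $m\times m$ matrix $P$ whose entries are multiples of $1/d_0$, with $m\ge2$ and $d_0$ polynomially bounded. In the yes case $P$ is $\omega$-ordered, and in the no case $\operatorname{dr}(P)\le\omega$.

**Proof** We round the weights, balance the degrees, split the vertices, and round again.

Let the graph have $n$ vertices and put $J=\lceil n^2/\eta\rceil$. Replace an edge of weight $w$ by $\lfloor Jw\rfloor$ parallel edges. This gives at least $(1-\eta)J$ edges. In the yes case, some ordering has at most $\eta J$ backward edges. In the no case, forward edges exceed backward edges by at most $2\eta J+n^2\le3\eta J$ in every ordering.

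Let $b=\sum_v(\text{outdeg}(v)-\text{indeg}(v))_+$. Place the vertices with positive surplus first, and order both groups at random. The expected excess of forward over backward edges is then $b$. So if $b>3\eta J$ we are not in the no case, and we output a directed cycle of length $\lceil1/\eta\rceil$.

Otherwise, add $b$ edges so that every in-degree equals the corresponding out-degree. No loops are needed. Let $A_{vu}$ be the resulting multiplicities, $d_v$ the out-degrees, and $m=\sum_vd_v\ge(1-\eta)J$. The yes and no bounds become $4\eta J$ and $6\eta J$.

Replace $v$ by $d_v$ copies, and give each move from a copy of $v$ to a copy of $u$ probability $A_{vu}/(d_vd_u)$. The resulting matrix $\tilde P$ is doubly stochastic. In the yes case, numbering the copies in the reverse of the good ordering shows that $\tilde P$ is $\frac{4\eta}{1-\eta}$-ordered.

In the no case, take any ranking $\tau$ of the copies. Choose one copy of each vertex uniformly and independently, and break ties at random. This gives a random ordering of the vertices of positive degree, by decreasing $\tau$. Its expected excess of forward edges is $\sum_{i,j}\tilde P_{ij}\operatorname{sgn}(\tau_i-\tau_j)$. Hence $\operatorname{dr}(\tilde P)\le\frac{6\eta}{1-\eta}$.

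Finally, let $d_0=\lceil m/\eta\rceil$ and round each entry of $d_0\tilde P$ down. The row deficits and column deficits are nonnegative integers with the same total, which is at most $m^2$. Add a nonnegative integer matrix with these margins, found greedily, and divide by $d_0$ to obtain $P$. Then $\sum_{i,j}|P_{ij}-\tilde P_{ij}|\le2\eta m$. Both bounds grow by at most $2\eta$, and so remain below $9\eta$. $\blacksquare$

**Lemma 2** Fix $g,\varepsilon\in(0,1)$ and $\zeta>0$. If $\omega$ is small enough in terms of these and $P$ is $\omega$-ordered, then $gP$ has a full sequence of length at most $(1+\zeta)m$ that reaches $\varepsilon$.

**Proof** Sweep once in increasing order. The resulting errors satisfy

$$
f_v\le g\sum_{u<v}P_{vu}f_u+\sum_{u\ge v}P_{vu}.
$$

Summing over $v$ and using the column sums gives $\langle f\rangle\le\omega/(1-g)$. So at most $\omega m/((1-g)\varepsilon)$ items have error above $\varepsilon$. By (F4), it suffices to sweep these items $\lceil\ln\varepsilon/\ln g\rceil$ times. For small $\omega$, this costs at most $\zeta m$ steps. $\blacksquare$

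**Lemma 3** If $P$ is doubly stochastic, then $\operatorname{dr}(P^j)\le3j\operatorname{dr}(P)$ for all $j\ge1$.

**Proof** Fix $\tau$ and let $S_{vu}=\operatorname{sgn}(\tau_v-\tau_u)$. Write $A\bullet B=\sum_{v,u}A_{vu}B_{vu}$, and define

$$
\Phi(X,Y)=\frac1{2m}(P-P^\top)\bullet XSY^\top .
$$

Both $P-P^\top$ and $S$ are antisymmetric, so $\Phi$ is a symmetric bilinear form.

For stochastic $X$, draw $Z_v$ independently from row $v$ of $X$. Then

$$
\Phi(X,X)=\frac1m\,\mathbb E\sum_{v,u}P_{vu}\operatorname{sgn}(\tau_{Z_v}-\tau_{Z_u}),
$$

where the diagonal terms vanish on both sides. A ranking can be reversed, so $|\Phi(X,X)|\le\operatorname{dr}(P)$. For stochastic $X$ and $Y$ it follows that

$$
\Phi(X,Y)=2\Phi\Big(\frac{X+Y}2,\frac{X+Y}2\Big)-\frac12\Phi(X,X)-\frac12\Phi(Y,Y)\le3\operatorname{dr}(P).
$$

Now use $P^j-(P^\top)^j=\sum_{i=0}^{j-1}P^i(P-P^\top)(P^\top)^{j-1-i}$. Since $P^\top$ is stochastic,

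$$
\frac1mP^j\bullet S=\sum_{i=0}^{j-1}\Phi\big((P^\top)^i,(P^\top)^{j-1-i}\big)\le3j\operatorname{dr}(P).\qquad\blacksquare
$$

## 4 Nesting Systems

Let $A$ and $B$ be systems on $m$ and $n$ items, with discounts $g_A$ and $g_B$. Let $U$ be the $n\times n$ matrix with all entries $1/n$. Define

$$
A\circ B=I\otimes B+(1-g_B)\,A\otimes U .
$$

Each item of $A$ becomes a *block*, which is a copy of $B$. The discount of $A\circ B$ satisfies $1-g_{A\circ B}=(1-g_A)(1-g_B)$. Expanding the definition shows that $\circ$ is associative.

Let $e|_v$ be the restriction of $e$ to block $v$. Put $x_v=\langle e|_v\rangle$ and $b=Ax$. Then

$$
\big((A\circ B)e\big)\big|_v=Be|_v+(1-g_B)\,b_v\mathbf 1 . \tag{6}
$$

Consequently, for any constant $\beta$, a step of size $\lambda$ in block $v$ acts on $e|_v-\beta\mathbf 1$ as a step of $B$, with $\lambda(1-g_B)(b_v-\beta)$ added to the updated entry.

Call $B$ *$\ell$-slow* if $\langle E(B,\sigma)\rangle\ge1/2$ for every $\sigma$ of weight at most $\ell$. For example, the $d\times d$ zero matrix $O_d$ is $(d/2)$-slow, because $\prod_t(1-\lambda_t)\ge1-\sum_t\lambda_t$.

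**Lemma 4** Let $A=gP$, with $P$ doubly stochastic and $g\in(0,1)$.

(a) Suppose $A$ has a full sequence of length $L$ reaching $\varepsilon$, and $B$ has one of length $L_0$ reaching $\delta$. Then $A\circ B$ has a full sequence of length $LL_0$ reaching $\varepsilon+\delta/(1-g)$.

(b) There is a doubly stochastic $P'$ with $\operatorname{dr}(P')\le6\operatorname{dr}(P)$ and the following property. If $B$ is $\ell$-slow and $\sigma$ has weight $W$, then some full sequence $\sigma'$ of length at most $W/\ell$ satisfies

$$
\langle E(A\circ B,\sigma)\rangle\ge g\,\langle E(g^2P',\sigma')\rangle .
$$

**Proof** (a) Replace each step at $v$ by the sequence for $B$, run in block $v$. Let $w_v$ be the largest error in block $v$, and put $\beta=(Aw)_v$ at the start of such a run. By (F2), $b_v\le\beta$ during the run. By (6) and (F1), the run ends with $e|_v-\beta\mathbf 1\le\delta\mathbf 1$. So $w_v$ is replaced by at most $(Aw)_v+\delta$, and (F3) applies.

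(b) Define

$$
P'=\sum_{j\ge1}(1-g/2)(g/2)^{j-1}P^j .
$$

This is a mixture of powers of $P$ with mean exponent at most 2. The drift is convex in the matrix, so Lemma 3 gives $\operatorname{dr}(P')\le6\operatorname{dr}(P)$.

Run $\sigma$, and let $e^t,x^t,b^t$ be the vectors after step $t$. Let $W_v(t)$ be the weight spent in block $v$ up to that step. Call $t$ a *marker* of $v$ if $\lfloor W_v(t)/\ell\rfloor>\lfloor W_v(t-1)/\ell\rfloor$. There are at most $W/\ell$ markers, and we let $\sigma'$ list their blocks in order.

Define $y^0=\mathbf 1$. Set $y^t_v=b_v^{t-1}$ if $t$ is a marker of $v$, and $y_v^t=y_v^{t-1}$ otherwise. Since $b^t$ is nonincreasing, $y^t\ge b^t$. We claim that

$$
x^t\ge\tfrac12(y^t+b^t)\quad\text{for all }t. \tag{7}
$$

First, by (F2) and (6), the smallest error $c$ in block $v$ always satisfies $c\ge g_Bc+(1-g_B)b_v$. Thus every error in block $v$ is at least the current $b_v$.

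Fix $v$ and $t$. Let $t_0\le t$ be the last marker of $v$, or 0 if there is none. We have $e^{t_0}|_v\ge y_v^t\mathbf 1$. This is clear for $t_0=0$. Otherwise (F2) gives $e^{t_0}\ge(A\circ B)e^{t_0-1}$, and on block $v$ the right side is at least $b_v^{t_0-1}=y_v^t$.

Now use (6) with $\beta=b_v^t$. At time $t_0$, the vector $e|_v-\beta\mathbf 1$ is at least $(y_v^t-\beta)\mathbf 1\ge0$. Until time $t$ the added terms are nonnegative, because $b_v$ is nonincreasing. The steps in block $v$ during $(t_0,t]$ have weight less than $\ell$. Since $B$ is $\ell$-slow, (F1) gives $x_v^t-\beta\ge\frac12(y_v^t-\beta)$. This proves (7).

Multiplying (7) by $gP$ gives $b^t\ge\frac g2Py^t+\frac g2Pb^t$. Iterating this inequality, and using $1/(2-g)\ge g$, we obtain

$$
b^t\ge\sum_{j\ge1}(g/2)^jP^jy^t=\frac{g}{2-g}P'y^t\ge g^2P'y^t .
$$

So at each marker, $y_v$ is replaced by at least $(g^2P'y)_v$. By (F1), the final $y$ is at least $E(g^2P',\sigma')$.

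Finally, $\langle b\rangle=g\langle x\rangle$ because $P$ is doubly stochastic. Averaging (7) therefore gives $\langle x\rangle\ge\langle y\rangle/(2-g)\ge g\langle y\rangle$. $\blacksquare$

## 5 The Deterministic Environment

Let $M=gR$, where $R$ is a doubly stochastic $n\times n$ matrix whose entries are multiples of $1/d$. Choose $\gamma<1$ with $\gamma^2\ge g$.

The environment has states $(v,0)$ and $(v,1)$ for each item $v$, and $d$ actions in every state. All actions at $(v,0)$ lead to $(v,1)$, and we call these transitions *gates*. Exactly $dR_{vu}$ of the actions at $(v,1)$ lead to $(u,0)$. All rewards are 1 and the policy is uniform. Thus $N=2nd$, and all errors start at 1.

**Lemma 5**

(a) Suppose $M$ has a full sequence of length $L$ reaching $\varepsilon'$. For an integer $\kappa\ge1$, put $\delta=(1-\alpha)^\kappa$. Then $\kappa N(L/n+1/2)$ replays suffice to bring all errors to at most

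$$
\varepsilon'+\frac{\gamma^2-g+3\delta}{1-g}.
$$

(b) After any replay sequence, the vector of gate errors is at least $E(M\circ O_d,\sigma)$, where $\sigma$ is the subsequence of gate replays. The mean of all errors is at least $\gamma$ times the mean gate error.

**Proof** (a) Replace each step at $v$ by $\kappa$ replays of every transition leaving $(v,1)$, followed by $\kappa$ replays of every gate of $v$. Use step size $\alpha$ throughout. Each group of $\kappa$ replays leaves the error at most $\delta$ above its target.

Let $w_v$ be the largest gate error at $v$. These replays replace $w_v$ by at most

$$
\gamma^2(Rw)_v+2\delta\le(Mw)_v+\gamma^2-g+2\delta .
$$

Apply (F3). At the end, replay every transition that is not a gate $\kappa$ more times. Their errors are then at most $\max_vw_v+\delta$. The total number of replays is $2d\kappa L+nd\kappa$.

(b) Let $x_u$ be the mean gate error at $u$. By (F2), a transition into $(u,0)$ always has error at least $\gamma x_u$. Hence the target error of a gate of $v$ is at least $\gamma^2(Rx)_v\ge(Mx)_v$, which is its target in $M\circ O_d$. The first claim follows from (F1).

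The transitions that are not gates have mean error at least $\gamma\langle Rx\rangle=\gamma\langle x\rangle$. This gives the second claim. $\blacksquare$

## 6 The Hardness Theorems

**Proof of Theorem 1** Take $P$ from Lemma 1, with a small constant $\omega$ depending only on $\gamma$ and $\varepsilon$. Build the environment for $M=\gamma^2P$, with $n=m$ and $d=d_0$.

In the yes case, Lemma 2 gives a full sequence of length at most $3m/2$ that reaches $\varepsilon/2$. By Lemma 5(a), $2\kappa N$ replays bring every error to at most

$$
\frac\varepsilon2+\frac{3\varepsilon}{4H(1-\gamma^2)}=\frac\varepsilon2+\frac{3\varepsilon}{4(1+\gamma)}\le\varepsilon .
$$

In the no case, write $F=H\ln(1/\varepsilon)$, and note that $F\ge23$. A sequence of the stated length has weight at most $NF/50$. Apply Lemma 5(b), and then Lemma 4(b) with $g=\gamma^2$, $B=O_d$ and $\ell=d/2$. The mean error is at least

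$$
\gamma^3\langle E(\gamma^4P',\sigma')\rangle ,
$$

where $\operatorname{dr}(P')\le6\omega$ and $\sigma'$ is full, of length at most $mq_0$ with $q_0=4F/50$.

By Theorem 4(ii), for any fixed $\zeta>0$ and small enough $\omega$, this is at least $\gamma^{3+8q_0}-\zeta$. We have $3+8q_0\le0.78F$ and $H\ln(1/\gamma)\le1/\gamma\le10/9$. Hence $\gamma^{3+8q_0}\ge\varepsilon^{0.87}$. Taking $\zeta<\varepsilon^{0.87}-\varepsilon$ proves the no case.

Now let $\alpha=1$, so that $\kappa=1$. Suppose an efficient rule has ratio $F/100$. Run it for $\lfloor NF/50\rfloor$ steps, and accept if all errors are at most $\varepsilon$. This takes polynomial time in exact rational arithmetic. It accepts a yes instance with probability at least $2/3$, and it never accepts a no instance. Under the UGC, this gives $\mathrm{NP}=\mathrm{RP}$.

For the upper bound, every transition with initial error above $\varepsilon$ must be replayed at least once, so there are at most $T^*$ of them. They can be identified by computing $Q^\pi$. By (F4), $\lceil\Lambda\rceil$ sweeps through them suffice. $\blacksquare$

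**Proof of Theorem 2** We nest one matrix $D$ times, bound the two cases by induction, and then choose $D$.

Choose $k$ so large that $k^\xi\ge\max(256,12\nu)$, where $\nu=\lceil\log_2(4k)\rceil$. Put $g=1-1/k$. Take $P$ from Lemma 1 with $\omega\le1/(12k)$. Also take $\omega$ small enough that, in the yes case, Lemma 2 gives $gP$ a full sequence of length at most $2m$ reaching $1/4$.

Define $A_0=O_1$ and $A_j=gP\circ A_{j-1}$. Then $A_D=(1-k^{-D})R$, where $R$ is doubly stochastic on $m^D$ items. The entries of $R$ are multiples of $1/d$ for $d=(k^D-1)d_0m^D$.

Build the environment for $A_D$ with $\gamma=1-1/(2k^D)$. Then

$$
\gamma^2-(1-k^{-D})=\tfrac14k^{-2D},\qquad H=2k^D\le N=2m^Dd\le|I|^{O(D)} .
$$

*Yes case.* We claim that $A_j$ has a full sequence of length at most $(2m\nu)^j$ reaching $1/2$. This is clear for $j=0$. Repeating the sequence for $A_{j-1}$ a total of $\nu$ times reaches $1/(4k)$. Lemma 4(a) then gives a sequence for $A_j$ reaching $1/4+1/4$, which proves the claim.

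Five repetitions of the sequence for $A_D$ reach $1/32$. By Lemma 5(a) with $\kappa=1$ and $\delta=0$, the environment reaches $1/32+k^{-D}/4\le0.1$. The number of replays is at most

$$
N\big(5(2\nu)^D+\tfrac12\big)\le N(12\nu)^D\le NH^\xi .
$$

*No case.* Let $B_j=A_j\circ O_d$. Then $B_0=O_d$, and associativity gives $B_j=gP\circ B_{j-1}$. We claim that $B_j$ is $\ell_j$-slow, where

$$
\ell_j=\frac d2\Big(\frac{mk}{32}\Big)^j .
$$

This holds for $j=0$. Given a sequence for $B_j$ of weight at most $\ell_j$, Lemma 4(b) produces a full sequence $\sigma'$ of length at most $mk/32$. Apply Theorem 4(i) with $q\le k/32$ and $1-g^2\le2/k$. The mean error is at least

$$
g\Big(1-\frac18-\sqrt{\frac{6\omega k}{32}}\Big)\ge\frac34g\ge\frac12 ,
$$

which proves the claim.

By Lemma 5(b), any sequence of at most $\ell_D$ replays leaves mean error at least $\gamma/2>0.1$. Since $k^\xi\ge256$,

$$
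T^*>\ell_D=\frac N4\Big(\frac k{32}\Big)^D\ge2Nk^{(1-\xi)D}\ge NH^{1-\xi}.
$$

*Choice of $D$.* Under the UGC, a 3SAT formula of length $n$ reduces to an instance $I$ of length $n^{O(1)}$. Take $D=\lceil n^{\theta/2}\rceil$. Then $D\le\ln H\le\ln N=O(D\ln n)$ and $\ln\ln N\ge\frac\theta2\ln n$. Hence $H\ge N^{c/\ln\ln N}$ for a constant $c>0$.

Suppose an efficient rule has ratio $H^{1-2\xi}$ on such problems. Running it for $\lfloor\ell_D\rfloor$ steps distinguishes the two cases with one-sided error. The running time is $N^{O(1)}=2^{O(n^{\theta/2}\ln n)}$, which is below $2^{n^\theta}$ for large $n$. This contradicts the assumption. $\blacksquare$

**Proof of Theorem 3** The upper bound is proved as in Theorem 1.

For the lower bound, fix $\zeta\in(0,1)$ and take $P$ from Lemma 1 with $\omega$ small. Use $P$ as the transition matrix of a single-action environment with reward 1.

In the yes case, Lemma 2 gives $T^*\le(1+\zeta)m$. In the no case, apply Theorem 4(ii) with $q_0=(1-\zeta)\Lambda/2$. Since $\gamma^{2q_0}=\varepsilon^{1-\zeta}>\varepsilon$, small enough $\omega$ gives $T^*>(1-\zeta)m\Lambda/2$.

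As in Theorem 1, an efficient rule with ratio $\frac{1-\zeta}{1+\zeta}\cdot\frac\Lambda2$ would imply $\mathrm{NP}=\mathrm{RP}$. Since $\zeta$ is arbitrary, the theorem follows. $\blacksquare$
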